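# Structural Moments Are Analytic Almost Everywhere: Non-Convex Dynamic Models with Analytic Shocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard errors, sensitivity measures and surrogate-based robustness checks require a model's moments to be smooth in its parameters. We derive this property from primitives for non-convex, infinite-horizon choice models. Payoffs, constraints and moments need only be subanalytic, which allows fixed costs, kinks and discrete choices. We assume a bounded state space, lexicographic tie-breaking, a unique stationary distribution, and an analytic transition density, as when a Gaussian shock hits every continuous state variable. Moments are then real analytic outside a closed set of parameters contained in countably many hypersurfaces. No concavity, single-crossing or genericity condition is used. The result follows from a structure theorem for nonsmooth integral equations, which also covers stationary equilibria.

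As a consequence, a surrogate trained on a grid of $n$ exact model solutions recovers a $K$-dimensional estimate with error $O(\exp(-cn^{1/K}))$. This holds for any moments and weights whose minimizer is well separated and outside the exceptional set, even under misspecification. The exceptional set can be nonempty: moments jump in a textbook menu cost model with Gaussian shocks. Without the density assumption, they can be nowhere differentiable.

## 1 Introduction

Simulation-based estimation chooses parameters $\theta\in\mathbb R^K$ to bring model moments $f(\theta)$ close to empirical moments $m$:

$$\theta^*\in\arg\min_\theta\ (m-f(\theta))^\top W(m-f(\theta)).\tag{1}$$

Most of what a researcher then reports depends on the regularity of $f$. Standard errors use its Jacobian, as does the sensitivity matrix of Andrews, Gentzkow and Shapiro (2017).

Catherine, Ebrahimian, Fereydounian, Sraer and Thesmar (2024), henceforth CEFST, rely on this regularity further. They solve the model at $n$ parameter values, fit a surrogate $f_n$, and use it to re-estimate the model for thousands of samples and moment sets. Their consistency theorem needs $f$ to be continuous, and their rates need it to be differentiable near the estimate. Their result from primitives gives continuous value and policy functions when payoffs and constraints are continuous and the optimal action is unique. It leaves out fixed costs, and they note that the form of optimal policies in such models has not been established in general.

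The obstacle is the infinite horizon. Each Bellman iteration creates thresholds at which behavior jumps. As $\theta$ moves, these thresholds can appear, merge or become tangent, and nothing obvious prevents the resulting singularities from filling the parameter space.

We show that they do not, provided that the state space is bounded, the primitives are subanalytic, and next period's state has an analytic density. With a fixed tie-breaking rule and a unique stationary distribution, the parameter space is then a countable union of analytic manifolds on each of which $f$ is analytic (Theorem 1). In particular, $f$ is real analytic on an open set of full measure. The statement holds for every such model, with any number of states, actions and parameters.

Two consequences follow. First, the smoothness and rank conditions of structural inference hold almost everywhere in identified models (Theorem 2). Second, surrogates can converge exponentially (Theorem 3). With training data of granularity $\delta_n$, CEFST obtain an estimation error of order $\delta_n$ for kernels and, informally, $(\log n/n)^{1/4}$ for neural networks. Both rates assume an exact fit and a continuous $f$. We obtain $\exp(-c/\delta_n)$ without either assumption, whenever the minimizer is well separated and lies where $f$ is analytic.

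The proof avoids iterating the Bellman operator. We show that, at each of its fixed points, this nonsmooth operator agrees with one of *countably many* analytic operators with compact derivative. The fixed points of each such operator lie in countably many finite-dimensional manifolds, where tame geometry applies. The argument uses neither contraction nor uniqueness, so it extends to equilibrium models (Theorem 4).

The hypotheses matter. If a continuous state variable escapes the shocks, moments can be nowhere differentiable. If the density is only $C^\infty$, they can be discontinuous on a set of positive measure. Even under our assumptions they can jump, as they do in a menu cost model.

Section 2 discusses earlier work. Section 3 states the results for choice models, and Section 4 presents the structure theorem behind them. Section 5 gives two applications and Section 6 concludes. Proofs are in the Appendix.

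## 2 Related literature

Existing smoothness results for dynamic programs mostly rest on concavity or on taste shocks. Blume, Easley and O'Hara (1982) combine concavity with smooth noise, and Santos (1991) uses strong concavity. Araujo (1991) shows that policies need not be twice differentiable even then. Norets (2010) proves differentiability of expected value functions in discrete choice models with additive shocks. Santos and Peralta-Alva (2005) study continuity of simulated moments. Perturbation methods for heterogeneous-agent models work with derivatives of the equilibrium system (Auclert et al., 2021; Bhandari et al., 2023). To our knowledge, almost-everywhere differentiability of moments was not known for the class studied here.

With finitely many states and actions, the value function is piecewise analytic in the discount factor; see Feinberg and He (2026) for a recent treatment. Tame geometry has been applied to finite-dimensional equilibrium problems by Blume and Zame (1994), Kubler and Schmedders (2010), and Bolte, Gaubert and Vigeral (2015). Those arguments need finitely many unknowns, whereas ours are functions.

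We borrow three tools: parametrization within a prescribed class of functions (Rolin, Speissegger and Wilkie, 2003; Nowak, 2009), integration of subanalytic families (Comte, Lion and Rolin, 2000; Cluckers and Miller, 2011), and finite-dimensional reduction of analytic Fredholm equations (Buffoni and Toland, 2003). The device of generating a function class from one given solution appears in Rolin, Sanz and Schäfke (2007). The new step is the countable family of operators that connects these tools. Exponential approximation of analytic functions from scattered data goes back to Madych and Nelson (1992). Our surrogate adapts it to functions with unknown singularities.

## 3 Setting and general results

### 3.1 Models and notation

A *box* is a product of nondegenerate compact intervals. A function is *analytic on a box* if it is real analytic on a neighborhood of it. Its restriction to the box, extended by zero, is a *restricted analytic function*.

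A set or function is *subanalytic* if it can be described by a finite formula using real constants, arithmetic, inequalities, restricted analytic functions, logical connectives, and quantifiers over real numbers. (This is often called "globally subanalytic".) Maxima, indicators and fixed costs qualify. So do Cobb–Douglas and CRRA functions with variable exponents, on boxes where their arguments are positive.

A set is *thin* if it is contained in countably many analytic submanifolds of positive codimension. Thin sets are Lebesgue null, and thin subsets of the line are countable.

Parameters lie in a box $\Theta\subset\mathbb R^K$. The state $x$ lies in $X=\{1,\dots,J\}\times[0,1]^d$, and $dx$ denotes counting measure times Lebesgue measure. An action $a\in A(x,\theta)\subset\mathbb R^p$ pays $\pi(x,a,\theta)$ and leads to a post-decision state $y=\gamma(x,a,\theta)$ in a box $Y$. Parameters of the shock distribution are included among the coordinates of $y$. The next state has density $q(x'\mid y)$. The Bellman equation is

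$$V(x)=\max_{a\in A(x,\theta)}\big\{\pi(x,a,\theta)+\beta(\theta)\,U(\gamma(x,a,\theta))\big\},\qquad U(y)=\int_X V(x')\,q(x'\mid y)\,dx'.\tag{2}$$

Let $a^*(x)$ be the lexicographically smallest maximizer and $y^*(x)=\gamma(x,a^*(x),\theta)$. The cross-section evolves with a density $\tilde q(x'\mid y^*(x))$, which may differ from $q$ because of entry and exit. For a fixed number of lags $T$, the moment function is the stationary expectation

$$f(\theta)=\mathbb E\big[h(x_0,a_0,\dots,x_T,a_T,\theta)\big]\in\mathbb R^M.$$

**Assumption 1.**

i. *The graph of $A$ and the functions $\pi,\gamma,\beta,h$ are subanalytic. The functions $\pi$ and $h$ are bounded, and $0\le\beta\le\bar\beta<1$.*

ii. *Each $A(x,\theta)$ is nonempty and compact. On it, $\pi$ is upper semicontinuous and $\gamma$ is continuous in $a$.*

iii. *For each discrete label of $x'$, the functions $q$ and $\tilde q$ are analytic on $[0,1]^d\times Y$. They are probability densities in $x'$ whenever $y$ is in the range of $\gamma$.*

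iv. *For each $\theta$, the cross-section has a unique stationary distribution, with density $g$.*

Condition (iv) holds if $\tilde q$ is bounded away from zero on a fixed set of next states of positive measure.

Condition (iii) is the substantive restriction. It holds if every continuous state variable receives its own Gaussian shock, or a finite mixture of them, and is then censored at the edges of the state space. The means and the positive scales are coordinates of $y$. Faces of the state space receive their own labels, with dummy coordinates. Discrete post-decision variables are coded by indicator vectors in which $q$ is linear.

The models in equation (13) of CEFST have an endogenous state that moves deterministically. For them, (iii) requires this state to be put on a finite grid or given a shock, which can be arbitrarily small. Their two applications are covered only after such a change and with bounded states.

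### 3.2 Analyticity

Let $\mathcal R$ be the set of interior points of $\Theta$ near which $f$ is real analytic. We call its points *regular*.

**Theorem 1 (Analyticity of moments).** *Under Assumption 1:*

i. *$\Theta$ is a countable union of analytic submanifolds. On each of them $f$ is analytic, and $U$ and $g$ are jointly analytic in their argument and in $\theta$.*

ii. *The set $\Theta\setminus\mathcal R$ is closed and thin.*

iii. *For every $\theta$, the state space splits into finitely many analytic manifolds on each of which $a^*$ is analytic.*

*Proof.* See Appendix A.4. □

Part (iii) is the easy part. It says that the policy has finitely many smooth regimes, although it need not be a single $(s,S)$ band. Parts (i) and (ii) control how everything moves with $\theta$.

### 3.3 Identification and sensitivity

**Theorem 2 (Regularity of estimation).** *Under Assumption 1:*

i. *If every set $f^{-1}(m)$ is at most countable, then outside a closed thin set $f$ is analytic and $\nabla f$ has rank $K$.*

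ii. *Let $M=K$. For almost every $m$, each solution of $f(\theta)=m$ is regular and has an invertible Jacobian.*

iii. *Fix a nonzero positive semidefinite $W$. There are countably many analytic maps $\vartheta_l$, defined on open subsets of $\mathbb R^M$, such that for almost every $m$ each strict local minimizer of (1) equals some $\vartheta_l(m)$.*

*Proof.* See Appendix A.5. □

By part (i), an identified model satisfies the differentiability and rank conditions for asymptotic normality (Newey and McFadden, 1994, Theorem 3.2) at almost every true parameter.

Part (ii) covers exactly identified exercises, which include the baseline estimates, sample splits and identification diagnostics of CEFST. For almost all data, the sensitivity matrix exists at each exact solution. It is the linear term of a convergent power series for the estimate.

Part (iii) allows arbitrary misspecification, including minimizers that sit on a kink or jump of $f$.

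### 3.4 An exponentially convergent surrogate

Let $\theta_1,\dots,\theta_n\in\Theta$ be training points with granularity $\delta_n=\max_{\theta\in\Theta}\min_i\|\theta-\theta_i\|$. Suppose each component of $f(\theta_i)$ is computed with error at most $\eta_n$.

A high-degree polynomial fit is accurate at regular points. Near a jump it can take arbitrary values and create spurious minima of (1). We do not know where the jumps are, so we limit how much each additional degree can change the fit.

Fix $\theta$ and one component of $f$, and let $\Gamma=48\sqrt K\,(4/3)^K$. Let $P_0(\theta)$ be the computed value at a nearest training point. For each $r\ge1$ such that the cube $\theta+[-\Gamma r\delta_n,\Gamma r\delta_n]^K$ lies in $\Theta$, choose a polynomial of total degree at most $r$ that minimizes the largest residual at the training points in this cube. This is a linear program. Let $P_r(\theta)$ be the value of the polynomial at $\theta$. Writing $[t]_b$ for $t$ clipped to $[-b,b]$, define

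$$f_n(\theta)=P_0(\theta)+\sum_r\big[P_r(\theta)-P_{r-1}(\theta)\big]_{2^{-r}\sqrt{\delta_n}}.\tag{3}$$

A *robustness check* is a pair $(m,W)$ with $W$ positive semidefinite. Zero rows and columns of $W$ drop moments. Let $L(\theta)$ be the square root of the objective in (1), and let $L_n$ be the same with $f_n$ in place of $f$. Let $\hat\theta_n$ minimize $L_n$ over $\Theta$ up to a tolerance $e^{-1/\delta_n}$. A minimizer $\theta^*$ of $L$ is *well separated* if $\inf_{\|\theta-\theta^*\|\ge\epsilon}L(\theta)>L(\theta^*)$ for every $\epsilon>0$.

**Theorem 3 (Convergence speed).** *Suppose Assumption 1 holds and $\delta_n,\eta_n\to0$.*

i. *For each compact $S\subset\mathcal R$ there are $c,C>0$ such that, for large $n$,*
$$\sup_S\|f_n-f\|\le C\,(e^{-c/\delta_n}+\eta_n).$$

ii. *If a check has a well-separated minimizer $\theta^*$ at which $f$ is continuous, then $\hat\theta_n\to\theta^*$.*

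iii. *If in addition $\theta^*$ is regular, there are $\alpha,c,C>0$ such that, for large $n$,*
$$\|\hat\theta_n-\theta^*\|\le C\,(e^{-c/\delta_n}+\eta_n)^{\alpha}.$$
*One can take $\alpha=1$ if $L(\theta^*)=0$ and $\nabla f(\theta^*)^\top W\nabla f(\theta^*)$ is invertible.*

*Proof.* See Appendix A.6. □

With exact solutions on a regular grid, the error is $O(\exp(-cn^{1/K}))$, which beats every power of $n$. The same surrogate serves all checks, although the constants depend on the model and the check. By Theorem 2(ii), the regularity and rank conditions hold for almost every exactly identified check that has a solution. An over-identified check can have its minimizer outside $\mathcal R$, and we claim no rate in that case.

The exponent $1/K$ in part (i) cannot be improved uniformly. For any $n$ training points, some nonzero polynomial $P$ of degree at most $r=\lfloor n^{1/K}\rfloor$ in each variable vanishes at all of them. Normalize its maximum modulus on a box $S$ to one. By Bernstein's growth inequality, $|P|\le C^r$ on a fixed complex neighborhood of $\Theta$. The two models with $h=\pm C^{-r}P(\theta)$ then have uniformly analytic moments and identical training data. Any surrogate errs by at least $C^{-r}$ on one of them.

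## 4 What makes moments analytic

### 4.1 A structure theorem

The Bellman equation and the equation for the stationary density have a common form. A finite logical description of behavior is followed by integration against an analytic kernel.

Let $\Omega$ and $Z$ be boxes, and let $Q:\Omega\times Z\to\mathbb R^\ell$ be analytic. The unknown is an analytic function $w:\Omega\to\mathbb R^\ell$. A *rule* is a formula in the variables $(u,z,\theta)$, of the kind allowed in Section 3.1, that may also use the components of $w$ as restricted analytic functions. A *system* consists of $Q$ and a rule.

The pair $(\theta,w)$ is a *solution* if, given $\theta$ and $w$, the rule defines the graph of a map $\Phi:[0,1]^k\to Z$, and

$$w(v)=\int_{[0,1]^k}Q(v,\Phi(u))\,du\qquad\text{for all }v\in\Omega.\tag{4}$$

The map $\Phi$ may be discontinuous in $u$, $\theta$ and $w$. Side conditions can be written into the rule. A family of solutions indexed by $\theta$ is *analytic* if $w$ is jointly analytic in $(v,\theta)$.

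**Theorem 4 (Structure of the solution set).** *The solutions of any system form a countable union of sets*

$$\{(\theta,\omega(t)):(\theta,t)\in C\},$$

*where $C\subset\mathbb R^K\times[-1,1]^N$ is a connected analytic submanifold, $N$ is finite, and $(v,t)\mapsto\omega(t)(v)$ is analytic on $\Omega\times[-1,1]^N$. Moreover:*

i. *The set of $\theta$ that admit a solution is a countable union of analytic submanifolds, each carrying an analytic family of solutions.*

ii. *For $\theta$ outside a thin set, every solution $(\theta,w)$ belongs to an analytic family of solutions defined on a neighborhood of $\theta$.*

*Proof.* See Appendix A.3. □

To see the idea, take one state variable and two actions. If behavior switches at thresholds $c_1<\dots<c_s$, the right side of (4) is a sum of integrals between thresholds. Treat the thresholds as free variables. The sum is then analytic in $(c,w)$, even when the true thresholds are about to merge, and there are only countably many such sums.

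In higher dimensions the thresholds become singular hypersurfaces that depend on $w$. The proof shows that integrals over the regions they bound can still be written with one of countably many analytic expressions in $w$ and finitely many free constants.

### 4.2 The role of the density

**Proposition 1.** *There are models satisfying all of Assumption 1 except (iii) such that:*

i. *The payoff is continuous and strictly concave in the action, the policy is unique and continuous, and $f$ is nowhere differentiable.*

ii. *The transition density is $C^\infty$, and $f$ is discontinuous on a set of positive measure.*

*Proof.* See Appendix A.7. □

The first example satisfies the hypotheses of Theorem 3 of CEFST. Continuous primitives and a unique optimum therefore do not deliver the differentiability that their rates require.

## 5 Applications

### 5.1 A menu cost model

A firm with price gap $x$ chooses $y\in[-2,2]$ at cost $y^2+\kappa\mathbf 1\{y\ne x\}$. Its next gap is $x'=y-1+\sigma\varepsilon$, with $\varepsilon$ standard normal. The discount factor is $1/2$. All gaps outside $[-2,2]$ force adjustment and can be merged into one label, so Assumption 1 holds for each $\sigma>0$. Let $f(\kappa)$ be the frequency of adjustment.

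**Proposition 2.** *For all sufficiently small $\sigma>0$, the function $f$ is discontinuous on $[1/2,3/4]$. It is analytic outside a closed countable set.*

*Proof.* See Appendix A.8. □

At a critical menu cost, firms switch from planning for one period to planning for two. All adjusters share the same reset point, so the shocks do not smooth this switch. CEFST argue that non-convex models have continuous moments because discontinuities occur only along curves in the state space. Here the policy jumps at all adjusting states at once. An exceptional set is thus unavoidable in Theorem 1.

### 5.2 Stationary equilibrium

Let the primitives also depend on a vector of prices $\mathsf p$ in a box. A *stationary equilibrium* consists of prices, the induced policy $a^*$, and a stationary density, such that parameters, prices and moments lie in a given subanalytic set. This set can encode market clearing, free entry and complementary slackness.

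**Corollary 1.** *Suppose Assumption 1(i)–(iii) holds with $(\theta,\mathsf p)$ in place of $\theta$. For $\theta$ outside a thin set, every stationary equilibrium extends to a family of stationary equilibria on a neighborhood of $\theta$. Along this family, prices, moments, $U$ and $g$ are analytic.*

*Proof.* See Appendix A.4. □

Equilibria need not be unique or isolated, and no transversality condition is imposed.

## 6 Conclusion

On a bounded state space with subanalytic primitives and an analytic transition density, non-convexities can create singularities in moments only on a closed thin set. Elsewhere moments are analytic, and one training sample approximates them exponentially well. We have not shown that finitely many manifolds suffice in Theorem 1, and our bounds do not quantify how small shocks affect the constants. Both questions are left open.

## Appendix A. Proofs

### A.1 Preliminaries

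A set is *definable* from a collection of functions if a formula as in Section 3.1, using only those functions, describes it. The structure $\mathbb R_{\rm an}$ allows all restricted analytic functions, so its definable sets are the subanalytic sets. The structure $\mathbb R_{\rm an,exp}$ also allows the unrestricted exponential.

*Cells* are built one coordinate at a time. A bounded cell is either the graph of a continuous definable function over a cell, or the open band between two such functions. A cell is *analytic* if all the functions used are analytic. It is then a connected analytic submanifold.

We use the following published results.

**F1.** For any collection of restricted analytic functions, every definable set is a finite disjoint union of definable cells. Non-open cells are null. Every definable surjection has a definable right inverse (van den Dries, 1998, Chapters 3 and 6).

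**F2.** In $\mathbb R_{\rm an}$ and $\mathbb R_{\rm an,exp}$, every definable set is a finite union of analytic cells. The partition can be chosen so that a given definable function is analytic on each cell (van den Dries and Miller, 1994, 1996).

**F3.** If $F(s,u)$ is bounded and subanalytic, then $s\mapsto\int_{[0,1]^k}F(s,u)\,du$ is a polynomial in subanalytic functions and logarithms of positive subanalytic functions. In particular it is definable in $\mathbb R_{\rm an,exp}$ (Comte, Lion and Rolin, 2000; Cluckers and Miller, 2011, Theorem 1.3).

**F4.** Let $\mathcal Q$ be a class of analytic functions on open subsets of the spaces $\mathbb R^n$, with membership a local property. Call $\mathcal Q$ *closed* if it contains the real polynomials and $1/x$, and is stable under:

- composition and partial differentiation;
- local inversion of maps with invertible Jacobian;
- division by $x_i-a$ of functions that vanish on $\{x_i=a\}$.

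Let $\mathbb R_{\mathcal Q}$ be the structure generated by the restrictions to boxes of functions in a closed class. Every bounded set definable in $\mathbb R_{\mathcal Q}$ is a finite union of sets $\psi((0,1)^e)$. Here $\psi$ is defined near $[0,1]^e$, has components in $\mathcal Q$, and is an immersion on $(0,1)^e$ (Rolin, Speissegger and Wilkie, 2003, Sections 4–5; Nowak, 2009).

**F5.** The inverse and implicit function theorems hold for analytic maps between real Banach spaces (Buffoni and Toland, 2003, Chapter 4).

**F6.** The zero set of a nonzero analytic function on a connected manifold is thin. If $F$ is analytic near a closed ball and vanishes there only at $\theta^*$, then $\|\theta-\theta^*\|\le C|F(\theta)|^\alpha$ on the ball for some $C,\alpha>0$ (Łojasiewicz's inequality).

We also use the elementary fact that integrating a jointly analytic Banach-valued map over a compact cube gives an analytic function of the remaining variables. Indeed, by compactness, its power series in those variables converge uniformly over the cube.

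### A.2 Intermediate results

The first lemma replaces a discontinuous map by finitely many analytic ones. Allowing signed weights is what makes this possible with F4 alone.

**Lemma A.1.** *Let $\mathcal Q$ be closed. Let $S\subset\mathbb R^k$ be bounded, and let $\Phi:S\to Z$ be definable in $\mathbb R_{\mathcal Q}$, with $Z$ a box. There are finitely many maps $\zeta_i$ and scalar functions $\rho_i$, defined near $[0,1]^k$ with components in $\mathcal Q$, such that $\zeta_i([0,1]^k)\subset Z$ and*

$$\int_S F(\Phi(u))\,du=\sum_i\int_{[0,1]^k}F(\zeta_i(u))\,\rho_i(u)\,du\qquad\text{for every continuous }F:Z\to\mathbb R.$$

*Proof.* We use induction on $k$, for all boxes $Z$ at once. For $k=0$, take a constant map. Assume the result for $k-1$.

**Step 1. The case where $\Phi$ is the inclusion of $S$ in $Z$.** Write $Z=Z'\times I$. By F1, we may assume that $S=\{(u',t):u'\in S',\ a(u')<t<b(u')\}$. Then

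$$\int_SF=\int_{S'}\tilde F(u',a(u'),b(u'))\,du',\qquad \tilde F(u',a,b)=(b-a)\int_0^1F(u',a+s(b-a))\,ds.$$

The function $\tilde F$ is continuous on the box $Z'\times I\times I$. Apply the induction hypothesis to $u'\mapsto(u',a(u'),b(u'))$. It gives maps $(\zeta_i',a_i,b_i)$ into that box and weights $\rho_i'$. The required maps and weights are

$$\zeta_i(u',s)=\big(\zeta_i'(u'),\ a_i(u')+s(b_i(u')-a_i(u'))\big),\qquad \rho_i(u',s)=(b_i(u')-a_i(u'))\,\rho_i'(u').$$

**Step 2. The general case.** By F4, the graph of $\Phi$ is a finite union of immersed cubes $\psi_j((0,1)^{e_j})$. The graph has dimension at most $k$, so $e_j\le k$. Write $\psi_j=(\xi_j,\chi_j)$. Then $\chi_j=\Phi\circ\xi_j$ on the open cube, and $\chi_j$ maps the closed cube into $Z$.

The images of the $\xi_j$ cover $S$. Discard those with $e_j<k$, which are null. By F1, there are definable sets $S_j\subset(0,1)^k$ that $\xi_j$ maps bijectively onto the part of its image not covered by earlier indices. The area formula gives

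$$\int_SF\circ\Phi=\sum_j\int_{S_j}(F\circ\chi_j)\,|\det D\xi_j|.$$

Split $S_j$ according to the sign of the determinant. Apply Step 1 to each part, as a subset of $[0,1]^k$, with the continuous integrand $\pm(F\circ\chi_j)\det D\xi_j$. The resulting maps and weights are compositions and products of functions in $\mathcal Q$, and they do not depend on $F$. □

The second lemma provides one countable list of expressions that works for all values of the unknown function.

**Lemma A.2.** *Let $\mathcal B$ be a separable real Banach space. Let $\mathcal G_0$ be a countable family of real-valued analytic functions on open subsets of the spaces $\mathbb R^n\times\mathcal B$. There is a countable family $\mathcal G\supset\mathcal G_0$ of such functions with the following property. For every $w_0\in\mathcal B$, the class $\mathcal Q(w_0)$ of functions that are locally of the form*

$$x\mapsto G(x,c,w_0),\qquad G\in\mathcal G,\quad c\text{ a finite vector of real constants},$$

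*is closed in the sense of F4.*

*Proof.* Add to $\mathcal G_0$ the integer polynomials and $1/x$. Then apply the following operations, each on its natural open domain.

(a) Compose functions in the real variables, keeping the same argument $w$.

(b) Differentiate in a real variable.

(c) From $G(x,s,w)$, form $\int_0^1G(x,s,w)\,ds$.

(d) Given $G=(G_1,\dots,G_n)$ in variables $(x,c,w)$ with $x\in\mathbb R^n$, consider the open set where $\det D_xG\ne0$. On it, $(x,c,w)\mapsto(G,c,w)$ is a local analytic diffeomorphism by F5. By separability, countably many open sets on which it is invertible cover this set. Add the $x$-components of these inverses.

Each round adds countably many analytic functions. Let $\mathcal G$ be the union over all finite numbers of rounds.

Fix $w_0$. Real polynomials belong to $\mathcal Q(w_0)$ because their coefficients can be placed in $c$. Operations (a), (b) and (d) give stability under composition, differentiation and local inversion, after concatenating the vectors of constants.

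Finally, suppose $\phi=G(\cdot,c,w_0)$ vanishes on $\{x_i=a\}$. Near that hyperplane,

$$\frac{\phi(x)}{x_i-a}=\int_0^1\partial_iG(x_1,\dots,a+s(x_i-a),\dots,x_n,c,w_0)\,ds.$$

By (a)–(c), the right side has the required form, with constants $(a,c)$. Away from the hyperplane, use $1/x$. □

The last lemma is a sampling inequality of the type used by Madych and Nelson (1992).

**Lemma A.3.** *Let $r\ge1$ and $I=[-1,1]^K$. Suppose every point of $I$ is within distance $1/(\Gamma r)$ of a finite set $E$. Then $|P(0)|\le2\max_{E\cap I}|P|$ for every polynomial $P$ of total degree at most $r$.*

*Proof.* Assume $P\neq0$. Let $b=(3/4)^K/4$, so that $\Gamma=12\sqrt K/b$. Put $F(x)=P(x)\prod_i(1-x_i^2)^r$, and let $\|\cdot\|$ be the supremum norm on $I$.

Chebyshev's growth bound on lines through the origin gives $\|P\|\le4^r\sup_{I/2}|P|$. Hence $\|F\|\ge b^r\|P\|$. At a maximizer $x^*$ of $|F|$, we therefore have $1-(x_i^*)^2\ge b$ for all $i$.

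Points within distance $b/4$ of $x^*$ lie in $I$ and satisfy $1-x_i^2\ge b/4$. Since $F$ has degree at most $3r$ in each variable, Bernstein's inequality bounds its gradient there by $6r\sqrt{K/b}\,\|F\|$. A point $e\in E$ within distance $1/(\Gamma r)\le b/4$ of $x^*$ thus satisfies

$$|P(e)|\ge|F(e)|\ge\|F\|/2\ge|P(0)|/2.\qquad\square$$

### A.3 Proof of Theorem 4

**Step 1. Function spaces.** Let $\Omega_r$ be the open complex $r$-neighborhood of $\Omega$. Choose $r>0$ and a real open neighborhood $Z^+$ of $Z$ such that $Q$ has a bounded holomorphic extension to the product of $\Omega_{3r}$ and a complex neighborhood of $Z^+$.

Let $\mathcal B$ be the space of $\mathbb C^\ell$-valued functions that are continuous on $\overline{\Omega_r}$, holomorphic inside, and real at real points, with the supremum norm. Define $\mathcal B'$ in the same way with $2r$. These are separable real Banach spaces, and the restriction map $\mathcal B'\to\mathcal B$ is compact by Montel's theorem.

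By Cauchy's estimates, $z\mapsto Q(\cdot,z)$ is analytic from $Z^+$ to $\mathcal B'$. The evaluation maps $(v,w)\mapsto w_i(v)$ are analytic on the product of a real neighborhood of $\Omega$ and $\mathcal B$. By (4), the function $w$ of any solution extends uniquely to an element of $\mathcal B$.

**Step 2. Countably many analytic operators.** Let $\mathcal G_0$ consist of the evaluation maps and the finitely many analytic functions that appear in the rule. Take $\mathcal G$ from Lemma A.2. Consider all expressions

$$\mathcal T(c,w)=\sum_{j=1}^{j_0}\int_{D_j}Q\big(\cdot,G_j(u,c,w)\big)\,H_j(u,c,w)\,du.\tag{A.1}$$

Here $c$ ranges over a Euclidean space, the $D_j$ are closed dyadic subcubes of $[0,1]^k$, and $H_j$ and the components of $G_j$ belong to $\mathcal G$. There are countably many such expressions.

The domain of $\mathcal T$ is the set of $(c,w)$ such that, for every $j$ and every $u\in D_j$, both $G_j$ and $H_j$ are defined and $G_j\in Z^+$. This set is open because the $D_j$ are compact. On it, $\mathcal T$ is analytic with values in $\mathcal B'$. Viewed as a map into $\mathcal B$, it therefore has compact derivative.

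**Step 3. Every solution is a fixed point of one of them.** Let $(\theta,w_0)$ be a solution. The class $\mathcal Q(w_0)$ contains the components of $w_0$ and the functions in the rule. So $\Phi$ is definable in $\mathbb R_{\mathcal Q(w_0)}$. Applying Lemma A.1 to the components of $Q(v,\cdot)$ gives

$$w_0(v)=\sum_i\int_{[0,1]^k}Q(v,\zeta_i(u))\,\rho_i(u)\,du,\qquad v\in\Omega,$$

with $\zeta_i,\rho_i$ in $\mathcal Q(w_0)$ and independent of $v$.

By compactness, we can subdivide $[0,1]^k$ into dyadic cubes on each of which every one of these functions has a single representation $G(u,c,w_0)$. Concatenate all the constants into one vector $c_0$. Then $w_0=\mathcal T(c_0,w_0)$ on $\Omega$ for an operator of the form (A.1). By the identity theorem, the equality holds in $\mathcal B$.

**Step 4. Reduction to finite dimensions.** Fix $\mathcal T$ and put $F(c,w)=w-\mathcal T(c,w)$. At a zero of $F$, the derivative $D_wF$ is the identity minus a compact operator. Hence $DF$ has a finite-dimensional kernel and a closed range of finite codimension.

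Let $\Pi$ be a bounded projection onto that range. Then $\Pi F$ has a surjective derivative with finite-dimensional kernel. By F5, its nearby zeros form a finite-dimensional analytic manifold, which contains all nearby zeros of $F$.

By separability, countably many such neighborhoods cover the zero set of $F$. Now take the union over all $\mathcal T$, rescale the charts and drop the $c$-component. We obtain countably many maps $\omega:[-1,1]^N\to\mathcal B$, each analytic near its cube. By Step 3, their images contain the function $w$ of every solution.

**Step 5. Returning to the original equation.** The images of these charts may also contain functions that are not solutions. We now remove them.

Fix $\omega$. The function $(v,t)\mapsto\omega(t)(v)$ is analytic on the box $\Omega\times[-1,1]^N$. Substituting it for $w$ turns the rule into a formula of $\mathbb R_{\rm an}$ in $(u,z,\theta,t)$. The set $E_0$ of $(\theta,t)$ for which this formula defines a map $\Phi_{\theta,t}:[0,1]^k\to Z$ is subanalytic. The function $Q(v,\Phi_{\theta,t}(u))$ is bounded and subanalytic in all its variables. By F3,

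$$E=\Big\{(\theta,t)\in E_0:\ \omega(t)(v)=\int_{[0,1]^k}Q(v,\Phi_{\theta,t}(u))\,du\ \text{ for all }v\in\Omega\Big\}$$

is definable in $\mathbb R_{\rm an,exp}$. It is exactly the set of $(\theta,t)$ for which $(\theta,\omega(t))$ is a solution. By F2, it is a finite union of analytic cells $C$. This proves the main assertion.

**Step 6. Analytic families.** Order the coordinates with $\theta$ first. Each $C$ projects onto an analytic cell $D\subset\mathbb R^K$.

Through every point of $C$ there is an analytic section $\theta\mapsto(\theta,t(\theta))$ over $D$. To construct it, treat the coordinates of $t$ in order. For a graph, follow the graph. For a band, keep a fixed convex combination of its two boundary functions. Then $\omega(t(\theta))$ is an analytic family of solutions over $D$, which proves (i).

The non-open cells $D$ have a thin union. If $\theta$ is outside this union, every solution at $\theta$ comes from a cell $C$ whose projection is open. This proves (ii). □

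### A.4 Proofs of Theorem 1 and Corollary 1

**Step 1. The model is well defined.** Fix $\theta$. For bounded Borel $V$, the function $U$ in (2) is analytic on $Y$ by Assumption 1(iii). By Assumption 1(ii), the set of maximizers is nonempty and compact, so it has a lexicographically smallest element. The maximum and this maximizer are subanalytic in $x$, hence Borel.

The Bellman operator is therefore a contraction on bounded Borel functions. Its unique fixed point satisfies $|V|\le\sup|\pi|/(1-\bar\beta)$. Part (iii) of the theorem follows from F2.

Any stationary distribution has a density that is analytic on each label and bounded by $\sup|\tilde q|$.

**Step 2. The model is a system.** Take $\Omega=Y\times[0,1]^d$ and $w=(U,g,\nu,\mu)$. Here $g$ has one component for each label, while $\nu\in\mathbb R$ and $\mu\in\mathbb R^M$ are constant components. Each component is regarded as a function on $\Omega$, and the rule reads it with its irrelevant coordinates held fixed.

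Given $(\theta,w)$, the first equation in (2) and the tie-breaking convention define $V$, $a^*$ and $y^*$ by a fixed formula. Impose

$$U(y)=\int_XV(x)\,q(x\mid y)\,dx,\qquad g(x')=\int_X\tilde q(x'\mid y^*(x))\,g(x)\,dx,\qquad \nu=\int_Xg(x)\,dx,$$

$$\mu=\int_{X^{T+1}}h(x_0,a^*(x_0),\dots,x_T,a^*(x_T),\theta)\ g(x_0)\prod_{t=0}^{T-1}\tilde q(x_{t+1}\mid y^*(x_t))\ dx_0\cdots dx_T.$$

Let $u\in[0,1]^{d(T+1)}$ collect the continuous coordinates of $x_0,\dots,x_T$. Let $\Phi(u)$ list $u$ together with the values of $V$, $y^*$, $g$ and $h$ at all choices of labels. The four equations then have the form (4), with $Q$ a polynomial in the entries of $\Phi$ and in evaluations of $q$ and $\tilde q$.

By the bounds in Step 1, one box $Z$ contains the values of $\Phi$ for all $\theta$, and we take its $u$- and $y^*$-factors to be the unit cube and $Y$. Add the conditions $\theta\in\Theta$, $g\ge0$ and $\nu=1$ to the rule.

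**Step 3. Conclusion.** By Step 1 and Assumption 1(iv), this system has exactly one solution for each $\theta\in\Theta$, and in it $\mu=f(\theta)$. Theorem 4(i) gives part (i).

The manifolds of dimension $K$ are open and lie in $\mathcal R$. The others cover $\Theta\setminus\mathcal R$, which is closed because $\mathcal R$ is open. This gives part (ii).

For Corollary 1, add $\mathsf p$ to $w$ as a constant component. List it in $\Phi$ and impose the trivial equation $\mathsf p=\int\mathsf p\,du$. Add the equilibrium conditions to the rule. The solutions are then exactly the stationary equilibria, and Theorem 4(ii) applies. □

### A.5 Proof of Theorem 2

i. The set $\mathcal R$ has countably many components. Suppose $\det(\nabla f^\top\nabla f)$ vanished identically on one of them. Near a point of maximal rank, the constant rank theorem would give a fiber of positive dimension, contrary to the hypothesis. By F6, the zero set of the determinant is thin. Its union with $\Theta\setminus\mathcal R$ is closed and thin.

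ii. The set $\Theta\setminus\mathcal R$ is covered by countably many manifolds of dimension below $K$ on which $f$ is analytic. Its image in $\mathbb R^K$ is therefore null. The critical values of $f$ on $\mathcal R$ are null by Sard's theorem. Take $m$ outside both sets.

iii. Write $W=B^\top B$ with $B$ of full row rank. Preimages of null sets under $B$ are null, so we may replace $(m,f)$ by $(Bm,Bf)$ and assume $W=I$.

On each connected manifold from Theorem 1(i), the set where $f$ has less than its maximal rank is thin by F6. By induction on dimension, $\Theta$ is covered by countably many analytic manifolds $D$ on which $f$ is analytic with constant rank.

If a strict local minimizer lies in $D$, then $f|_D$ is an immersion, since otherwise the objective would be constant along a curve through that point. For such $D$, the set

$$\mathcal N_D=\{(\theta,e):\theta\in D,\ e\perp df(T_\theta D)\}$$

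is an analytic manifold of dimension $M$. The first-order condition along $D$ says that $m=f(\theta)+e$ with $(\theta,e)\in\mathcal N_D$.

By Sard's theorem, almost every $m$ is a regular value of all the maps $(\theta,e)\mapsto f(\theta)+e$. Their regular points are covered by countably many open sets on which they have analytic inverses. Take the $\vartheta_l$ to be the $\theta$-components of these inverses. □

### A.6 Proof of Theorem 3

Write $\delta=\delta_n$ and $\eta=\eta_n$, and work with one component of $f$ at a time.

**Step 1. A global bound.** Let $\bar\theta$ be the nearest training point used at $\theta$. The clipping levels in (3) sum to at most $\sqrt\delta$. Hence, for all $\theta\in\Theta$,

$$\|\theta-\bar\theta\|\le\delta,\qquad |f_n(\theta)-f(\bar\theta)|\le\sqrt\delta+\eta.\tag{A.2}$$

**Step 2. Accuracy on $S$.** By compactness and Cauchy's estimates, there are $\rho,C>0$ with the following property. For $\theta\in S$ and $s\le\rho$, the cube of half-side $s$ around $\theta$ lies in $\Theta$. On that cube, the degree-$r$ Taylor polynomial of $f$ at $\theta$ has error at most $C(s/\rho)^{r+1}$.

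Let $R=\lfloor\rho/(4\Gamma\delta)\rfloor$ and $1\le r\le R$. The Taylor polynomial fits the computed values in the $r$-th cube within $e_r=C(\Gamma r\delta/\rho)^{r+1}+\eta$. So does the minimizing polynomial. The two differ by at most $2e_r$ at the training points in the cube. Lemma A.3, after rescaling, gives $|P_r(\theta)-f(\theta)|\le4e_r$.

Since $(\Gamma r\delta/\rho)^{r+1}\le(\Gamma\delta/\rho)\,r4^{-r}$, there is a constant $C_1$ such that

$$|P_r(\theta)-f(\theta)|\le C_1\delta\,2^{-r}+4\eta,\qquad 0\le r\le R.$$

The case $r=0$ follows directly from the Taylor bound. Consecutive fits thus differ by at most $3C_1\delta2^{-r}+8\eta$.

Take $n$ large enough that $\delta\le1$ and $6C_1\sqrt\delta\le1$. Let $R'$ be the largest $r\le R$ with $16\eta\le\sqrt\delta\,2^{-r}$, or $0$ if there is none. No term with $r\le R'$ is clipped, and the remaining terms sum to at most $\sqrt\delta\,2^{-R'}$ in absolute value. Therefore

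$$|f_n(\theta)-f(\theta)|\le2\sqrt\delta\,2^{-R'}+4\eta.$$

Either $R'=R$ or $\sqrt\delta\,2^{-R'}<32\eta$. The error is thus at most $2^{1-R}+68\eta$, which proves (i).

**Step 3. Consistency.** By (A.2) and continuity of $f$ at $\theta^*$, we have $L_n(\theta^*)\to L(\theta^*)$. Let $\bar\theta_n$ be the nearest training point used at $\hat\theta_n$. By (A.2) again,

$$L(\bar\theta_n)\le L_n(\hat\theta_n)+o(1)\le L_n(\theta^*)+o(1)=L(\theta^*)+o(1).$$

Because $\theta^*$ is well separated, $\bar\theta_n\to\theta^*$. Hence $\hat\theta_n\to\theta^*$, which proves (ii).

**Step 4. Rate.** Let $S\subset\mathcal R$ be a closed ball around $\theta^*$. It contains $\hat\theta_n$ for large $n$. By (i) and the approximate optimality of $\hat\theta_n$, after reducing $c$ to at most one,

$$L(\hat\theta_n)-L(\theta^*)\le C'(e^{-c/\delta}+\eta).$$

The function $L^2-L(\theta^*)^2$ is analytic near $S$ and vanishes on $S$ only at $\theta^*$. Since $L$ is bounded, F6 gives the rate. Under the exact-fit and rank conditions, $L(\theta)\ge c'\|\theta-\theta^*\|$ near $\theta^*$, so $\alpha=1$. □

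### A.7 Proof of Proposition 1

i. As in Boldrin and Montrucchio (1986), we make prescribed dynamics optimal. Let $\theta\in[0,1]$. The endogenous state $s=(s_1,s_2)$ and the action both lie in $[-1,1]\times[0,1]$, and the next endogenous state equals the action. The shock $z$ is i.i.d. uniform on $[0,1]$.

Choose continuous piecewise linear functions $\chi,\lambda,\mu:[0,1]\to[0,1]$ such that:

- $\chi=0$ on $[0,0.8]$ and $\chi=1$ on $[0.9,1]$;
- $\lambda=0$ on $[0.8,1]$ and $\mathbb E\lambda(z)=3/4$;
- $\mu=0$ on $[0,0.9]$ and $\mathbb E\mu(z)>0$.

Let $\beta=1/2$ and $\pi=-\|a-\Psi(s,z,\theta)\|^2$, where

$$\Psi(s,z,\theta)=\big((1-\chi(z))(2s_1^2-1)+\chi(z)\cos\theta,\ \ \lambda(z)s_2+\mu(z)\big).$$

Then $V=0$ and $a^*=\Psi$. Any draw $z\ge0.9$ erases the past, so the stationary distribution exists and is unique.

Let $C_j$ be the $j$-th iterate of $s\mapsto2s^2-1$, and put $m_j=\mathbb E[s_2C_j(s_1)]$. Stationarity gives $m_j=\frac34m_{j+1}+\mathbb E\mu(z)\cos(2^j\theta)$. Since $|m_j|\le1$,

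$$f(\theta)=\mathbb E[s_1s_2]=\mathbb E\mu(z)\sum_{j\ge0}(3/4)^j\cos(2^j\theta).$$

This function is nowhere differentiable (Hardy, 1916).

ii. Let $F\subset[0,1]$ be a closed, nowhere dense set of positive measure. Let $\phi:\mathbb R\to[0,1/4]$ be $C^\infty$ with zero set $F$. Take two labels, paying $1$ and $0$, and $\beta=1/2$. The action $a\in\{0,1\}$ leads to the first label with probability $1/2+a\phi(\theta)$. Then $a^*=1$ exactly when $\phi(\theta)>0$. The mean action is $1-\mathbf 1_F(\theta)$, which is discontinuous at every point of $F$. □

### A.8 Proof of Proposition 2

The second assertion is Theorem 1(ii). For the first, let $v_\sigma$ be the minimal expected cost, and put

$$G_\sigma(y)=y^2+\tfrac12\mathbb E\,v_\sigma(y-1+\sigma\varepsilon),\qquad A_\sigma=\kappa+\min_{[-2,2]}G_\sigma.$$

Then $v_\sigma=\min(G_\sigma,A_\sigma)$ on $[-2,2]$, and $v_\sigma=A_\sigma$ elsewhere. All adjusters choose the smallest minimizer $y_\sigma(\kappa)$ of $G_\sigma$.

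**Step 1. The case $\sigma=0$.** Put $c=A_0/2$, $D=G_0-A_0$ and $e=v_0-A_0$. Then

$$D(y)=y^2-c+\tfrac12e(y-1),\qquad \min D=-\kappa,\qquad -\kappa\le e\le0.$$

From $A_0\le\kappa+G_0(0)\le\kappa+A_0/2$ we get $c\le\kappa\le3/4$. Solving from left to right gives $e=0$ on $(-\infty,-1]$ and

$$D(y)=\min\big\{y^2-c,\ \ y^2+\tfrac12(y-1)^2-\tfrac32c\big\}\qquad\text{on }[-2,1].$$

On $[1,2]$ we have $D(y)\ge y^2-3\kappa/2>-\kappa$, and $D(2)>0$.

The minimizers of $D$ therefore lie in $\{0,1/3\}$, and $\kappa=\max\{c,\,3c/2-1/3\}$. It follows that $c\ge1/2$. The unique minimizer is $0$ at $\kappa=1/2$, and $1/3$ at $\kappa=3/4$. For all $\kappa\in[1/2,3/4]$,

$$D(-1)\ge1/4,\qquad D(-2/3)\le-1/18,\qquad D(-5/3)>2.\tag{A.3}$$

A price set at $0$ thus lasts one period, and a price set at $1/3$ lasts two.

**Step 2. Small $\sigma$.** The formulas above show that $v_0$ is Lipschitz on $\mathbb R$, uniformly in $\kappa$. By contraction, $\sup|v_\sigma-v_0|=O(\sigma)$. So $G_\sigma\to G_0$ and $A_\sigma\to A_0$, uniformly in $(y,\kappa)$.

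Since $G_0$ is jointly continuous, the distance from $y_\sigma(\kappa)$ to $\{0,1/3\}$ tends to zero uniformly in $\kappa$. Also $y_\sigma(1/2)\to0$ and $y_\sigma(3/4)\to1/3$.

Let $\tau$ be the duration of a price. By (A.3), with probability tending to one uniformly in $\kappa$, we have $\tau=1$ if $y_\sigma$ is near $0$ and $\tau=2$ if it is near $1/3$. The bound $\mathbb P(\tau>t)\le\mathbb P(\sigma\sqrt t\,\varepsilon\ge t-4)$ gives uniform integrability for $\sigma\le1$.

Adjustments are renewal times, so $f=1/\mathbb E\tau$. For small $\sigma$, all values of $f$ therefore lie in $[0.4,0.6]\cup[0.9,1]$, with $f(1/2)\ge0.9$ and $f(3/4)\le0.6$. Hence $f$ is not continuous. □
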